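# Entanglement and the Regret of Narrow Quantum Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QNTK-UCB algorithm of Huang, Tan and Jose solves contextual bandits using the gradient features of a frozen, randomly initialized quantum neural network. For horizon $T$ and $K$ arms, its guarantee needs about $(TK)^3$ qubits, and the resulting regret bound depends on the circuit only through the average tangent kernel $\mathbf K$. We ask what the algorithm does on far fewer qubits, and whether it matters that they are entangled.

We answer this for Haar-initialized data re-uploading circuits of polylogarithmic depth, built from independent blocks of $q$ qubits. The average kernel barely depends on $q$, but the frozen kernel does. With polylogarithmically many blocks it is spectrally equivalent to the power $\mathbf K^{2^q/(2^q-1)}$. We find the exact regret exponent at every polynomial width. Narrow networks have regret $T^{1/2+2^{-q-1}+o(1)}$, and the square-root rate is reached at $T^{2^{-q}+o(1)}$ qubits. Unentangled circuits therefore need about $\sqrt T$ qubits, whereas $\Theta(\log\log T)$ qubits are necessary and sufficient with full entanglement. For arbitrary single-qubit encodings and arbitrary contexts, a number of entangled qubits logarithmic in the depth and information gain suffices.

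## 1 Introduction

In a stochastic contextual bandit, a learner repeatedly chooses one of $K$ actions, each described by a context, and sees a noisy reward for that action only. Neural bandit algorithms model the reward by a network and are usually analyzed at widths so large that the network acts as a fixed kernel [1].

Huang, Tan and Jose [2] carried this approach over to quantum neural networks (QNNs). Their QNTK-UCB algorithm draws a random circuit, never trains it, and runs linear UCB on its gradients. With $\tilde\Omega((TK)^3)$ qubits, the empirical quantum neural tangent kernel (QNTK) is close to its limit. The regret is then $\tilde O(\tilde d_{\rm q}\sqrt T)$, where $\tilde d_{\rm q}$ is an effective dimension.

Their experiments use three to ten qubits joined by entangling gates, far outside this regime. This suggests a question that the wide limit cannot address. *If two circuits have essentially the same average kernel, can the more entangled one have smaller regret, and by how much?*

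We show that it can, by a power of $T$ that we compute exactly. Our contributions are the following.

- **The frozen kernel.** For a narrow re-uploading network with blocks of dimension $D=2^q$, the empirical QNTK behaves as the analytic QNTK raised to the power $D/(D-1)$ (Theorem 1).
- **The exact regret exponent.** We prove matching upper and lower bounds for QNTK-UCB at every width $T^a$ and every fixed block size (Theorems 2 and 3). The lower bound holds however the exploration radius is tuned within the conditions of [2].
- **Logarithmically many qubits.** For arbitrary single-qubit encodings, one entangled block of $O(\log(L\gamma))$ qubits gives a square-root regret bound, where $L$ is the depth and $\gamma$ the information gain (Theorem 4). For angle encoding this is $O(\log\log T)$ qubits, which is optimal (Corollary 5).

**Related Works:** Concentration of the QNTK has been studied for wide local circuits [3, 4] and for large random circuits [5]. The follow-up [6] to [2] gives regret upper bounds for projected and random-feature approximations of quantum kernels. We know of no earlier regret lower bound for QNTK-UCB in terms of its width.

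For re-uploading circuits [7], the Gaussian shape of the *average* Fourier spectrum is due to Barthe and Pérez-Salinas [8]; see also [9]. Two recent papers come closest to our kernel theorem. Wang and Liu [10] compute the mean and variance of the QNTK in quantum signal processing and show that its diagonal does not self-average. Poppel et al. [11] study the one- and two-qubit cases of our block. They observe that two qubits train much better than one from Haar starts, and they analyze the highest Fourier coefficient of the one-qubit circuit. Neither paper determines the spectrum of a typical frozen kernel or considers regret.

Our proofs borrow several ideas. Computing the growth of isotropic matrix products one step at a time is classical [12]. The Fourier coefficients perform a quantum walk with random time-dependent coins, a model studied by Joye [13]. The transition in the width is of random-energy-model type [14]. We also use the small-ball method [15], enlarged confidence sets for misspecified bandits [16], and a layer-by-layer embedding argument in the spirit of [17].

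## 2 Background Setup and Re-uploading Networks

### 2.1 Problem Setting: Contextual Bandits

At round $t\le T$ the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathcal X$, where $K\ge2$. It selects one of them, $x_t$, and receives $h(x_t)+\xi_t$. Here $h:\mathcal X\to[0,1]$, and the noise is conditionally $\nu$-sub-Gaussian for a fixed $\nu$. The regret is $R_T=\sum_t(\max_i h(x_{t,i})-h(x_t))$.

Given a feature map $\phi$ and inputs $\lambda$ and $S$, QNTK-UCB [2, Algorithm 1] maintains

$$\mathbf Z_t=\lambda\mathbf I+\sum_{\tau\le t}\phi(x_\tau)\phi(x_\tau)^\top,\qquad \hat w_t=\mathbf Z_t^{-1}\sum_{\tau\le t}(h(x_\tau)+\xi_\tau)\phi(x_\tau).$$

In the next round it maximizes the score $\phi(x)^\top\hat w_t+\beta_t\|\phi(x)\|_{\mathbf Z_t^{-1}}$. We fix its confidence parameter at $1/T$, so that

$$\beta_t=\nu\sqrt{\log\det(\mathbf Z_t/\lambda)+2\log T}+\sqrt\lambda\,S .$$

The analysis in [2] requires $\lambda\ge\max\{1,S^{-2}\}$, and its bound is vacuous for $\lambda S^2>T$. We call $(\lambda,S)$ *admissible* if $\max\{1,S^{-2}\}\le\lambda\le T$.

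### 2.2 Quantum Neural Networks

The network has $m=nq$ qubits, split into $n$ non-interacting blocks of $q$ qubits. Write

$$D=2^q,\qquad\alpha=1/D .$$

Each block applies

$$U(x)=W_{L+1}V_L(x)W_L\cdots V_1(x)W_1$$

to $|0^q\rangle$. The encoding gates $V_l(x)$ act on the first qubit of the block and are the same in every block. The block outputs $f(x)=\langle0|U(x)^\dagger OU(x)|0\rangle$, where $O$ is Pauli $Z$ on its first qubit. The network output is the normalized sum over blocks. Thus $q=1$ means no entanglement, and $n=1$ means that all qubits are entangled.

The $W_l$ are general $q$-qubit gates, drawn independently from Haar measure and then frozen. As in [11], the parameters are Pauli coordinates: we differentiate $\exp(-i\sum_Q\theta_{l,Q}Q)W_l$ at $\theta=0$, with $Q$ ranging over the non-identity Pauli words.

### 2.3 Quantum Neural Tangent Kernel

Put $\rho_0=|0\rangle\langle0|$ and $O_{L+1}=O$. Suppressing the argument $x$, define

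$$\rho_l=V_lW_l\,\rho_{l-1}W_l^{-1}V_l^{-1},\qquad O_l=V_l^{-1}W_{l+1}^{-1}O_{l+1}W_{l+1}V_l,\qquad J_l=-i[W_l\rho_{l-1}W_l^{-1},O_l].$$

Then $\partial f/\partial\theta_{l,Q}=\mathrm{Tr}(QJ_l)$. We give $D\times D$ matrices the Hilbert–Schmidt inner product. Up to an isometry, the normalized gradients of a block and of the network are

$$g(x)=\sqrt{\tfrac{D+1}{2D(L+1)}}\,\bigl(J_1(x),\dots,J_{L+1}(x)\bigr),\qquad\phi=n^{-1/2}\bigl(g^{(1)},\dots,g^{(n)}\bigr).$$

The *empirical* QNTK is $\hat{\mathbf K}(x,x')=\langle\phi(x),\phi(x')\rangle$, and the *analytic* QNTK is $\mathbf K=\mathbb E\hat{\mathbf K}$. Appendix A.1 shows that

$$\mathbf K(x,x')=\prod_{l=1}^L\frac{|\mathrm{Tr}\,V_l(x)^\dagger V_l(x')|^2-1}{D^2-1},\qquad\|g(x)\|^2=(1+\alpha)(1-f(x)^2)\le\tfrac32. \tag{1}$$

Since $\mathbf K$ does not depend on $n$, it is also the limiting kernel.

An *instance* consists of a context sequence, a noise law, and a reward $h$. We require that $h$ agree on the presented contexts with a function of norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of $\mathbf K$. When the Gram matrix is invertible, this says $\mathbf h^\top\mathbf K^{-1}\mathbf h\le1$, the quantity used in [2]. We do not assume invertibility.

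Except in Theorem 4, we work with the standard angle encoding.

**Assumption 1.** The contexts lie on the circle $\mathbb R/2\pi\mathbb Z$, the encoding is $V_l(x)=e^{-ixO/2}$, and $(\log T)^3\le L\le(\log T)^{O(1)}$.

In this case

$$\mathbf K(x,x')=\bigl(1-\sigma^2+\sigma^2\cos(x-x')\bigr)^L=\sum_{|\omega|\le L}\mu_\omega e^{i\omega(x-x')},\qquad\sigma^2=\frac{D^2}{2(D^2-1)}\in\bigl(\tfrac12,\tfrac23\bigr].$$

This is close to a Gaussian kernel. The block size changes only its bandwidth, by a factor of at most $\sqrt{4/3}$. Its rank is $d=2L+1$, so $\tilde d_{\rm q}$ is polylogarithmic for every $q$.

Under Assumption 1 we view both kernels as integral operators, for the measure $dx/2\pi$, on trigonometric polynomials of degree at most $L$. Then $\mathbf K=\mathrm{diag}(\mu_\omega)$.

The letters $c,C,C_0,C_1,C'$ denote positive absolute constants. Under Assumption 1, $T$ is always taken sufficiently large.

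## 3 QNTK-UCB on Narrow Networks

### 3.1 The Frozen Kernel

**Theorem 1.** *There is a constant $C_0$ with the following property. Fix $q$ and $\epsilon>0$, let Assumption 1 hold, and let $L^{C_0}\le n\le T^{o(1)}$. With probability tending to one,*

$$T^{-\epsilon}\Bigl(\mathbf K^{\frac D{D-1}}+\tfrac1T\mathbf I\Bigr)\preceq\hat{\mathbf K}+\tfrac1T\mathbf I\preceq T^{\epsilon}\Bigl(\mathbf K^{\frac D{D-1}}+\tfrac1T\mathbf I\Bigr).$$

*The upper bound also holds for $1\le n<L^{C_0}$.*

The floor $1/T$ is the resolution of ridge regression with $T$ samples and $\lambda=1$. At this resolution, a narrow unentangled network realizes the *square* of its average kernel.

### 3.2 Regret Analysis

**Definition 1.** The *worst-case regret* of a frozen network is

$$\mathcal R_T=\inf_{(\lambda,S)\text{ admissible}}\ \sup_{\text{instances}}\ \mathbb E[R_T\mid\text{network}].$$

For $0\le a\le\alpha$, put

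$$\chi(a,\alpha)=\Bigl(\sqrt{\alpha(1-a)}-\sqrt{a(1-\alpha)}\Bigr)^2,$$

and put $\chi(a,\alpha)=0$ for $a>\alpha$.

**Main Result**

**Theorem 2.** *Fix $q\ge1$ and $a\ge0$. Let Assumption 1 hold, and let $n=T^{a+o(1)}$ with $n\ge L^{C_0}$. Then, for any number of arms $K\ge2$,*

$$\frac{\log\mathcal R_T}{\log T}\longrightarrow\frac{1+\chi(a,2^{-q})}2\qquad\text{in probability.}$$

*The upper bound is attained with $\lambda=1$ and an $S$ that does not depend on the random gates.*

Without entanglement, the exponent is $\frac34-\frac12\sqrt{a(1-a)}$ for $a\le\frac12$. The table lists the first cases, up to factors $T^{o(1)}$.

| Block size | Narrow kernel | Narrow regret | Qubits for $\sqrt T$ regret |
|---|---|---|---|
| $1$ | $\mathbf K^2$ | $T^{3/4}$ | $T^{1/2}$ |
| $2$ | $\mathbf K^{4/3}$ | $T^{5/8}$ | $T^{1/4}$ |
| $3$ | $\mathbf K^{8/7}$ | $T^{9/16}$ | $T^{1/8}$ |

The lower bound has a sharper form, which allows a single block and a growing block size.

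**Theorem 3.** *Let Assumption 1 hold, with $n\ge1$ and $D\le L$. For a suitable constant $C_1$, put $a'=\log(nL^{C_1})/\log T$. With probability $1-O(L^{-1/4})$,*

$$\mathcal R_T\ge L^{-C_1}\,T^{(1+\chi(a',\alpha))/2}.$$

For each $(\lambda,S)$, the hard instance comes from a fixed list of size $L^{O(1)}$. An adversary who cannot see the gates therefore forces the same exponent in expectation.

In the other direction, one large block works for every encoding.

**Theorem 4.** *Let $n=1$, and let $\mathcal X$, $L\ge1$ and the single-qubit encodings $V_l$ be arbitrary. Fix an instance before the gates are drawn. Let $\gamma=\log\det(\mathbf I+\mathbf K)=\tilde d_{\rm q}\log(1+TK)$, where $\mathbf K$ is the Gram matrix of its $TK$ contexts. If*

$$m\ge3\log_2(L\gamma)+C,$$

*then QNTK-UCB with $\lambda=1$ and $S^2=2(L+1)$ satisfies $\mathbb ER_T\le C(\nu\gamma+\sqrt{L\gamma})\sqrt T$.*

**Proof Sketch.** The full proofs are in Appendices A–D. There are four steps.

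1. **Fractional moments.** Let $g_\omega$ be a Fourier coefficient of one block. For $0<s\le1$ we show that $\mathbb E\|g_\omega\|^{2s}\approx\mu_\omega^{s/(1-\alpha+\alpha s)}$. The upper bound evaluates the circuit at complex inputs. The lower bound writes the Fourier mass as a random walk in a random environment and steers that walk to $\omega$.
2. **From coefficients to the kernel.** These moments show that the mean $\mu_\omega$ is carried by rare blocks, of probability about $\mu_\omega^{\alpha}$. Shift invariance and a small-ball argument turn the tail estimates into matrix inequalities.
3. **From the kernel to regret.** The matrix inequality bounds the misspecification, which gives the upper bound. For the lower bound, a small exploration radius misses a high-frequency reward, and a large radius over-explores on two fixed contexts.
4. **One large block.** Each large Haar gate preserves every fixed quadratic form of the kernel up to a relative error $O(D^{-1/2})$. These errors accumulate at most linearly in the depth.

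**Corollary 5.** *Under Assumption 1, the least number of qubits, over all block sizes, that gives $\mathcal R_T\le\sqrt T(\log T)^{O(1)}$ with probability at least $1/2$ is $\Theta(\log\log T)$. With $q=1$, at least $T^{1/2-o(1)}$ qubits are needed.*

*Proof.* Appendix C.3 shows that one block of $9\log_2L+C$ qubits suffices.

For necessity we may assume $n\le\log T$ and $D\le L$, since otherwise $m\ge\log_2\log T$. Then $a'=O(\log\log T/\log T)$, and Theorem 3 forces $\chi(a',\alpha)=O(\log\log T/\log T)$. Since $\sqrt{\alpha(1-a')}\le\sqrt\chi+\sqrt{a'}$, we get $2^q=\Omega(\log T/\log\log T)$.

The last claim follows from Theorem 3 with $\alpha=1/2$. ∎

### 3.3 Discussion and comparison with classical methods

**Parameter efficiency.** Formally setting $\alpha=1$ in Theorem 2 gives the Monte Carlo rate $T/\sqrt n$ and the threshold $n\approx T$. This matches the number of random Fourier features needed for a spectral approximation of the Gaussian kernel on $T$ points [18]. One-qubit blocks halve the threshold exponent, and each further qubit per block halves it again. For fixed $q$, the network has only $O(nL)$ parameters.

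These blocks can be simulated classically, so we claim no computational speedup.

**Spectral decay.** The authors of [2] suggest that sharper spectral decay can act as regularization, while noting that it can also increase the norm of the reward. Theorem 1 proves that the frozen kernel does decay faster than its average. Theorem 2 shows that, in the worst case over the unit ball of $\mathbf K$, the second effect dominates by a power of $T$.

**The role of $\lambda\ge1$.** Our lower bound concerns QNTK-UCB with admissible inputs, and is not information-theoretic. With exact features, a polynomially small $\lambda$ can amplify the weak directions that cause the regret.

That remedy is fragile. Appendix D gives a feature map within $T^{-1/2}$ of $\phi$, uniformly in $x$, for which Theorem 3 holds for all $\max\{e^{-L},S^{-2}\}\le\lambda\le T$. Theorem 1 involves no tuning.

## 4 Conclusion

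The average tangent kernel does not determine the regret of a narrow frozen QNN. For Haar-initialized re-uploading circuits, the dimension of an entangled block sets the decay of the frozen spectrum, the regret exponent, and the width at which the kernel regime begins.

Two cases remain open. At fixed $q$, our upper bound needs polylogarithmically many blocks, so for a single small block we prove only the lower bound. We also do not treat overlapping light cones, such as those of brickwork circuits.

## References

[1] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML (2020).

[2] Y. Huang, V. Y. F. Tan, S. T. Jose. Quantum-enhanced neural contextual bandit algorithms. arXiv:2601.02870.

[3] E. Abedi, S. Beigi, L. Taghavi. Quantum lazy training. Quantum 7, 989 (2023).

[4] F. Girardi, G. De Palma. Trained quantum neural networks are Gaussian processes. Commun. Math. Phys. 406, 92 (2025).

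[5] J. Liu et al. Analytic theory for the dynamics of wide quantum neural networks. Phys. Rev. Lett. 130, 150601 (2023).

[6] Y. Huang, V. Y. F. Tan, S. T. Jose. Balancing expressivity and learnability in quantum kernel bandit optimization. arXiv:2607.01080.

[7] A. Pérez-Salinas et al. Data re-uploading for a universal quantum classifier. Quantum 4, 226 (2020).

[8] A. Barthe, A. Pérez-Salinas. Gradients and frequency profiles of quantum re-uploading models. Quantum 8, 1523 (2024).

[9] H. Mhiri et al. Constrained and vanishing expressivity of quantum Fourier models. arXiv:2403.09417.

[10] J. Wang, J. Liu. Representation learning with quantum signal processing. arXiv:2608.28828.

[11] M. Poppel et al. Same spectrum, different fate: trainability of single-qubit re-uploading circuits through the lens of quantum signal processing. arXiv:2610.21778.

[12] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Commun. Math. Phys. 103 (1986).

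[13] A. Joye. Random time-dependent quantum walks. arXiv:1010.4006.

[14] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24 (1981).

[15] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN (2015).

[16] I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS (2021).

[17] T. D. Ahle et al. Oblivious sketching of high-degree polynomial kernels. SODA (2020).

[18] H. Avron et al. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML (2017).

[19] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS (2011).

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press (2019).

[21] V. V. Petrov. *Sums of Independent Random Variables*. Springer (1975).

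## Appendix A: Fourier Coefficients of One Block

### A.1 Preliminaries

Conjugation by $U(D)$ acts irreducibly on traceless matrices. Let $B,B'$ be traceless, let $\mathcal S$ be a linear map on traceless matrices, and let $W$ be Haar. Schur's lemma gives

$$\mathbb E\langle WBW^\dagger,\mathcal S(WB'W^\dagger)\rangle=\langle B,B'\rangle\,\frac{\mathrm{tr}\,\mathcal S}{D^2-1}. \tag{2}$$

*Proof of (1).* Let $\kappa_l(x,x')$ be the $l$-th factor in (1). It is the normalized trace inner product of the conjugations by $V_l(x)$ and $V_l(x')$ on traceless matrices. In particular it is a positive semidefinite kernel.

Put $A_l=\rho_l-I/D$. Repeated use of (2) gives

$$\mathbb E\langle A_{l-1}(x),A_{l-1}(x')\rangle=(1-\alpha)\prod_{j<l}\kappa_j,\qquad\mathbb E\langle O_l(x),O_l(x')\rangle=D\prod_{j\ge l}\kappa_j .$$

The objects $A_{l-1}$, $W_l$ and $O_l$ are independent. For traceless $B,B'$ we have $\mathrm{tr}(\mathrm{ad}B\,\mathrm{ad}B')=2D\,\mathrm{Tr}(BB')$. One more use of (2) therefore gives $\mathbb E\langle J_l(x),J_l(x')\rangle=\frac{2D}{D+1}\prod_j\kappa_j$.

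Finally, $\|J_l\|^2=2(1-f^2)$, because the state is pure and $O_l^2=I$. ∎

Assumption 1 is in force for the rest of Appendices A and B. Let $\mu^{(l)}$ be the law after $l$ steps of the walk with steps $-1,0,1$ of probabilities $\sigma^2/2,\,1-\sigma^2,\,\sigma^2/2$. Then $\mu=\mu^{(L)}$. The step law is symmetric and unimodal, so $\mu_\omega$ is nonincreasing in $|\omega|$.

Tilt the steps to have mean $k/l$ and apply the lattice local limit theorem [21, Ch. VII]. This gives the standard estimate

$$\mu^{(l)}_k=\Theta(l^{-1/2})\exp\Bigl(-\frac{k^2}{2\sigma^2l}+O(k^4/l^3)\Bigr),\qquad|k|\le l/2, \tag{3}$$

uniformly in $\sigma^2\in[\frac12,\frac23]$. Define

$$u_\omega=\min\Bigl\{\frac{\omega^2}{2\sigma^2L},\,2\log T\Bigr\},\qquad r(s)=1-\alpha+\alpha s .$$

Note that $\frac12\le r(s)\le1$ and $s\le r(s)$ for $s\in[0,1]$. By (3) and monotonicity,

$$\mu_\omega\le e^{-u_\omega}\ \text{ for all }\omega,\qquad\mu_\omega\ge e^{-u_\omega}/L\ \text{ if }u_\omega<2\log T. \tag{4}$$

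Write $g(x)=\sum_{|\omega|\le L}g_\omega e^{i\omega x}$, and similarly for $\phi$.

### A.2 Upper bound on fractional moments

**Lemma A.1.** *If $D\le L$ and $0<s\le1$, then $\mathbb E\|g_\omega\|^{2s}\le L^Ce^{-su_\omega/r(s)}$ for every $\omega$.*

*Proof.* The formulas of Section 2.3 define $g(z)$ for complex $z=x+iy$. Let $|y|\le1$, let $\psi,\psi'$ be unit vectors, and let $W$ be Haar. The rank-one matrix $V(z)W|\psi\rangle\langle\psi'|W^\dagger V(z)^{-1}$ has squared norm

$$Y=(\cosh y+\zeta\sinh y)(\cosh y-\zeta'\sinh y),$$

where $\zeta=\langle W\psi|O|W\psi\rangle$ and $\zeta'$ is defined likewise from $\psi'$. Both have mean zero. By (2),

$$\mathbb E\zeta^2=\frac1{D+1},\qquad\mathbb E\zeta\zeta'=\frac{D|\langle\psi|\psi'\rangle|^2-1}{D^2-1}.$$

Hence $1-\mathbb E\zeta^2=2\sigma^2(1-\alpha)$ and $\mathbb E(\zeta-\zeta')^2\le4\sigma^2\alpha$. Since

$$\log Y=y(\zeta-\zeta')+y^2\bigl(1-\tfrac12(\zeta^2+\zeta'^2)\bigr)+O(|y|^3),$$

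we obtain

$$\mathbb EY^s\le\exp\bigl(2\sigma^2y^2s\,r(s)+C|y|^3\bigr).$$

The matrix $\rho_{l-1}(z)$ arises from $l-1$ such steps. The matrix $O_l(z)$ is a signed sum of $D$ rank-one matrices. Each of these arises from $L+1-l$ such steps, with $(W^{-1},-z)$ in place of $(W,z)$.

The two matrices are independent, and $\|J_l\|\le2\|\rho_{l-1}\|\|O_l\|$. Therefore

$$\mathbb E\|g(z)\|^{2s}\le L^C\exp\bigl(2\sigma^2Ly^2s\,r(s)+CL|y|^3\bigr).$$

Now $g_\omega=d^{-1}\sum_{j=1}^dg(z_j)e^{-i\omega z_j}$, where $z_j=2\pi j/d+iy$. Put $\omega_0=\sqrt{2\sigma^2Lu_\omega}\le|\omega|$. Take $y$ of sign opposite to $\omega$, with $|y|=\omega_0/(2\sigma^2Lr(s))$. Then $L|y|^3\le C$, because $L\ge(\log T)^3$. The remaining exponent is at most

$$-2s\omega_0|y|+2\sigma^2Ly^2s\,r(s)=-su_\omega/r(s).\qquad∎$$

### A.3 Lower bound on fractional moments

**Lemma A.2.** *If $0<s\le1$ and $u_\omega<2\log T$, then*

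$$\mathbb E\|g_\omega\|^{2s}\ge L^{-C}\exp\Bigl(-\Bigl(1+\frac C{\log L}\Bigr)\frac{su_\omega}{r(s)}\Bigr).$$

*Proof.* Write $\|Y\|_s=(\mathbb EY^s)^{1/s}$. We use the reverse Minkowski inequality $\|\sum_iY_i\|_s\ge\sum_i\|Y_i\|_s$, valid for $Y_i\ge0$.

**Step 1: a walk in a random environment.** Let $A_{l,k}$ be the Fourier coefficients of $A_l(x)$, and put $p_l(k)=\|A_{l,k}\|^2/(1-\alpha)$. By Parseval's identity $p_l$ is a probability distribution, and $p_0$ is concentrated at $0$.

On traceless matrices, conjugation by $V(x)$ equals $\sum_{j=-1}^1e^{ijx}\mathcal P_j$. The $\mathcal P_j$ are mutually orthogonal projections, and $\sum_jj\mathcal P_j=-\frac12\mathrm{ad}O$. Orthogonality gives the exact recursion

$$p_l(k)=\sum_jp_{l-1}(k-j)\,\pi^{(k-j)}_j,\qquad\pi^{(k)}_j=\|\mathcal P_j(W_lBW_l^\dagger)\|^2,\quad B=\frac{A_{l-1,k}}{\|A_{l-1,k}\|}.$$

Sites with $A_{l-1,k}=0$ are omitted. Condition on $W_1,\dots,W_{l-1}$. Each probability vector $\pi=\pi^{(k)}$ then has three properties.

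- By (2), $\mathbb E\pi_{\pm1}=\sigma^2/2$.
- Its law is invariant under $j\mapsto-j$. To see this, multiply $W_l$ on the left by Pauli $X$ on the first qubit.
- Its mean step $\zeta=\pi_1-\pi_{-1}$ satisfies $\mathbb E\zeta^2=\alpha'\sigma^2$ for some $\alpha'\in[0,\alpha]$.

For the last property, write $\zeta=-\frac12\mathrm{Tr}(OW_l[B,B^\dagger]W_l^\dagger)$. Since $\|[B,B^\dagger]\|^2\le2$, identity (2) gives $\mathbb E\zeta^2\le D/(2(D^2-1))=\alpha\sigma^2$.

**Step 2: the cost of a drift.** We claim that for $|v|\le1/16$, $\Gamma>0$ and real $t$,

$$\Bigl\|\sum_j\pi_je^{-\Gamma(t+j-v)^2}\Bigr\|_s\ge\exp\Bigl(-\Gamma t^2-\Gamma-\frac{v^2}{2\sigma^2r(s)}-C|v|^3\Bigr). \tag{5}$$

Put $r'=1-\alpha'+\alpha's\ge r(s)$ and $b=v/(\sigma^2r')$, so that $|b|\le4|v|$. Tilt both the step and the environment:

$$\tilde\pi_j=\pi_j(1+b(j-\zeta)),\qquad\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[(1+sb\zeta)\,\cdot\,].$$

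Let $\vartheta=\pi_1+\pi_{-1}-\zeta^2$ be the variance of $\pi$. Then $\mathbb E\vartheta=(1-\alpha')\sigma^2$, and symmetry gives $\mathbb E\zeta=\mathbb E\zeta\vartheta=0$. The tilted step has variance at most $1$ and mean

$$\mathbb E[(1+sb\zeta)(\zeta+b\vartheta)]=b\sigma^2r'=v .$$

By two applications of Jensen's inequality, the logarithm of the left side of (5) is at least

$$-\Gamma\,\tilde{\mathbb E}\sum_j\tilde\pi_j(t+j-v)^2-\tilde{\mathbb E}\sum_j\tilde\pi_j\log(1+b(j-\zeta))-\tfrac1s\tilde{\mathbb E}\log(1+sb\zeta).$$

The first term is at least $-\Gamma(t^2+1)$. By Taylor expansion, the other two sum to

$$-\tfrac12b^2\sigma^2(1-\alpha'+s\alpha')+O(|b|^3)=-\frac{v^2}{2\sigma^2r'}+O(|v|^3).$$

This proves (5).

**Step 3: moving near $\omega$.** Let $L_2=\lceil L/\log L\rceil$, $L_1=L-L_2$ and $v=\omega/L_1$. By (3), there is $C'\ge1$ with

$$\mu^{(L_2)}_k\ge L^{-1}e^{-C'k^2/L_2}\qquad\text{for }|k|\le L_2/2 .$$

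Set $\Gamma=C'/(sL_2)$ and $Y_l=\sum_kp_l(k)e^{-\Gamma(k-lv)^2}$, so that $Y_0=1$. Apply reverse Minkowski and (5), conditionally on the past, at each of the first $L_1$ steps. Since $s\Gamma L_1\le C'\log L$ and $L_1|v|^3\le C$, we get

$$\mathbb EY_{L_1}^s\ge L^{-C}\exp\Bigl(-\frac L{L_1}\cdot\frac{su_\omega}{r(s)}\Bigr)\ge T^{-3}. \tag{6}$$

**Step 4: hitting $\omega$.** For $w_j\ge0$, concavity gives $\mathbb E(\sum_j\pi_jw_j^{1/s})^s\ge\sum_jw_j\mathbb E\pi_j$. Together with reverse Minkowski, this shows that

$$\Bigl(\sum_kp_l(k)\bigl(\mu^{(L-l)}_{\omega-k}\bigr)^{1/s}\Bigr)^s$$

is a submartingale in $l$. Its final value is $p_L(\omega)^s$.

The sites with $|k-\omega|>L_2/2$ contribute at most $e^{-\Gamma L_2^2/4}$ to $Y_{L_1}$. Since $t\mapsto t^s$ is subadditive,

$$\mathbb Ep_L(\omega)^s\ge L^{-1}\bigl(\mathbb EY_{L_1}^s-e^{-C'L_2/4}\bigr)\ge\frac1{2L}\mathbb EY^s_{L_1}.$$

Finally, the $\omega$-th coefficient of $J_{L+1}$ is $-i[W_{L+1}A_{L,\omega}W_{L+1}^\dagger,O]$. Its squared norm is $\eta\|A_{L,\omega}\|^2$, where $\eta\in[0,4]$ has conditional mean $4\sigma^2\ge2$. Thus $\eta^s\ge\eta/4$ has conditional mean at least $1/2$. Combining this with (6) proves the lemma. ∎

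## Appendix B: Proof of Theorem 1

For $a>0$, put $\bar a=\min\{a,\alpha\}$, $\chi=\chi(a,\alpha)$ and

$$s_*=\sqrt{\frac{(1-\alpha)\bar a}{\alpha(1-\bar a)}}\in(0,1].$$

Since $1-\chi=\bigl(\sqrt{\alpha\bar a}+\sqrt{(1-\alpha)(1-\bar a)}\bigr)^2$, substitution gives

$$(1-\chi)\frac{\alpha s_*^2}{r(s_*)^2}=\bar a,\qquad(1-\chi)\frac{1-\alpha}{r(s_*)^2}=1-\bar a,\qquad(1-\chi)\frac{s_*}{r(s_*)}=s_*+\bar a(1-s_*). \tag{7}$$

**Lemma B.1.** *Assume the hypotheses of Theorem 2 and fix $\epsilon>0$. For every $\omega$ with $u_\omega\le(1-\chi)\log T$, there is $\tau>0$ such that $P=\mathbb P(\|g_\omega\|^2\ge\tau)$ satisfies*

$$nP\ge L^4,\qquad\tau P\ge T^{-\epsilon}e^{-u_\omega/(1-\chi)}.$$

*Proof.* Write $X=\|g_\omega\|^2$, $u=u_\omega$ and $\Lambda(s)=-su/r(s)$. On $[0,1]$ we have $\Lambda'=-u(1-\alpha)/r^2$ and $0\le\Lambda''\le4\log T$. All estimates below are uniform in $\omega$.

*Case $a=0$.* Here $\chi=\alpha$. Take $s=(\log L)^2/\log T$. Lemmas A.1 and A.2 give

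$$\mathbb EX^s\ge L^{-C}e^{\Lambda(s)},\qquad\mathbb EX^{2s}\le L^Ce^{\Lambda(2s)}.$$

Also $\Lambda(2s)-2\Lambda(s)\le4s^2\log T=o(1)$. Put $\tau=(\frac12\mathbb EX^s)^{1/s}$. The Paley–Zygmund inequality gives $P\ge L^{-C}$, so $nP\ge L^4$ for a suitable absolute $C_0$. Since $(\log L)/s=o(\log T)$, we have $\tau\ge T^{-o(1)}e^{-u/(1-\alpha)}$.

*Case $a>0$.* The two lemmas give $\mathbb EX^s=e^{\Lambda(s)}T^{o(1)}$ for each fixed $s\in(0,1]$. Fix $s\in(0,s_*)$ and a small $\eta>0$, and put $\tau_\pm=e^{\Lambda'(s)}T^{\pm\eta}$. Then

$$\mathbb E[X^s;X>\tau_+]\le\tau_+^{-\eta/4}\,\mathbb EX^{s+\eta/4}\le e^{\Lambda(s)}T^{-\eta^2/8+o(1)}.$$

The same bound holds for $\mathbb E[X^s;X<\tau_-]$, using the moment of order $s-\eta/4$. So the range $[\tau_-,\tau_+]$ carries at least half of $\mathbb EX^s$. With $\tau=\tau_-$, it follows that

$$P\ge\tfrac12\tau_+^{-s}\mathbb EX^s\ge T^{-2\eta}e^{-u\alpha s^2/r(s)^2},\qquad\tau P\ge T^{-3\eta}e^{-u(1-\alpha+\alpha s^2)/r(s)^2}.$$

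By (7), the coefficient of $-u$ in the last exponent tends to $1/(1-\chi)$ as $s\uparrow s_*$. Also $s/r(s)$ is strictly increasing, so $(1-\chi)\alpha s^2/r(s)^2<\bar a$. Choosing $s$ close to $s_*$, and then $\eta$ small, gives both claims. ∎

**Lemma B.2.** *Assume the hypotheses of Theorem 2 and fix $\epsilon>0$. With probability at least $1-1/T$,*

$$\hat{\mathbf K}+\mathbf I/T\succeq T^{-2\epsilon}\,\mathbf K^{1/(1-\chi)}.$$

*Proof.* Write $\mathbf K'=\mathbf K^{1/(1-\chi)}$ and fix a unit vector $v\in\mathbb C^d$. The form $v^*\hat{\mathbf K}v$ is the average over blocks of $\|\sum_k\bar v_kg_k\|^2$.

Choose $\omega$ with $v^*\mathbf K'v\le d\,\mu_\omega^{1/(1-\chi)}|v_\omega|^2$. If $u_\omega>(1-\chi)\log T$, then $v^*\mathbf K'v\le d/T$ by (4). Otherwise take $\tau$ and $P$ from Lemma B.1.

Replacing $W_l$ by $W_lV(t)$ for all $l\ge2$ turns $g(x)$ into $g(x+t)$ and preserves Haar measure. So $\|\sum_k\bar v_kg_k\|^2$ has the same law as

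$$F(t)=\Bigl\|\sum_k\bar v_ke^{ikt}g_k\Bigr\|^2,$$

with $t$ uniform and independent of $g$.

The mean of $F$ over $t$ is $\bar F=\sum_k|v_k|^2\|g_k\|^2$, and $F\le d\bar F$ by Cauchy–Schwarz. Hence $F\ge\bar F/2$ on at least a fraction $1/(2d)$ of the circle. Each block therefore contributes at least $\tau|v_\omega|^2/2$ with probability at least $P/(2d)$.

By Chernoff's bound, except with probability $e^{-nP/(16d)}\le e^{-cL^3}$,

$$v^*\hat{\mathbf K}v\ge\frac{\tau P|v_\omega|^2}{8d}\ge\frac{T^{-\epsilon}}{8d^2}\,v^*\mathbf K'v .$$

In both cases, $v^*\hat{\mathbf K}v+1/(2T)\ge T^{-2\epsilon}v^*\mathbf K'v$. Take a union bound over a $T^{-2}$-net of the unit sphere, which has size $e^{O(L\log T)}$. Both operators have norm at most $3/2$, so passing from the net to the sphere costs $O(T^{-2})$. ∎

*Proof of Theorem 1.* Lemma B.2 with $a=0$ gives the lower bound, after renaming $\epsilon$.

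For the upper bound, Cauchy–Schwarz gives $\hat{\mathbf K}\preceq d\,\mathrm{diag}(\|\phi_\omega\|^2)$. Fix $s>0$ so small that $e^{-u_\omega/r(s)}\le T^{\epsilon/4}e^{-u_\omega/(1-\alpha)}$ for all $\omega$. By Lemma A.1 and Markov's inequality,

$$\|g_\omega\|^2\le T^{\epsilon/2}e^{-u_\omega/(1-\alpha)}$$

except with probability $L^CT^{-s\epsilon/4}$. Take a union bound over the $nd=T^{o(1)}$ pairs of a block and a frequency. Finally, (4) gives $e^{-u_\omega/(1-\alpha)}\le L^2\mu_\omega^{1/(1-\alpha)}+T^{-2}$. ∎

## Appendix C: Regret Upper Bounds

### C.1 Confidence bounds under misspecification

**Lemma C.1.** *Let $\lambda=1$ and $\|\phi\|^2\le2$. Suppose that some $w$, with residual $e=h-w^\top\phi$, satisfies $\|w\|^2+\sum_t\max_ie(x_{t,i})^2\le S^2$. Then, with probability at least $1-1/T$,*

$$R_T\le2\beta_T\sqrt{2T\log\det\mathbf Z_T}+2S\sqrt T .$$

*Proof.* We have

$$\mathbf Z_t(\hat w_t-w)=\sum_{\tau\le t}\xi_\tau\phi(x_\tau)+\Bigl(\sum_{\tau\le t}e(x_\tau)\phi(x_\tau)-w\Bigr).$$

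By the self-normalized bound [19, Theorem 1], with probability at least $1-1/T$ the first term has $\mathbf Z_t^{-1}$-norm at most $\beta_t-S$ for all $t$. By Cauchy–Schwarz, the second term has inner product at most $S\|y\|_{\mathbf Z_t}$ with any vector $y$. So $\|\hat w_t-w\|_{\mathbf Z_t}\le\beta_t$.

By optimism, the regret in round $t$ is at most

$$2\beta_T\|\phi(x_t)\|_{\mathbf Z_{t-1}^{-1}}+2\max_i|e(x_{t,i})| .$$

Since $y\le2\log(1+y)$ on $[0,2]$, we have $\sum_t\|\phi(x_t)\|^2_{\mathbf Z_{t-1}^{-1}}\le2\log\det\mathbf Z_T$. Summing over $t$ and applying Cauchy–Schwarz finishes the proof. ∎

**Lemma C.2.** *Under Assumption 1, if $\mathbf K\preceq\Xi\,(\hat{\mathbf K}+\mathbf I/T)$ with $\Xi\ge1$, then $\mathcal R_T\le L^C\sqrt{\Xi T}$.*

*Proof.* Replace $h$ by the RKHS function that it agrees with. The ridge regression identity gives

$$\min_w\bigl(\|w\|^2+T\|h-w^\top\phi\|_{L^2}^2\bigr)=\langle h,(\hat{\mathbf K}+\mathbf I/T)^{-1}h\rangle\le\Xi .$$

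The residual is a trigonometric polynomial of degree at most $L$, so $\|e\|_\infty^2\le d\|e\|_{L^2}^2$. Lemma C.1 therefore applies with $S^2=d\,\Xi$. The features span at most $d$ dimensions, so $\log\det\mathbf Z_T\le d\log(1+2T)$. The failure event adds at most $1$ to the expected regret. ∎

### C.2 Proof of Theorem 2

For every $\mu\ge0$ we have $\mu\le T^\chi(\mu^{1/(1-\chi)}+1/T)$, as one sees by comparing $\mu$ with $T^{\chi-1}$. Lemma B.2 thus gives the hypothesis of Lemma C.2 with $\Xi=2T^{\chi+2\epsilon}$. This proves the upper bound.

The lower bound follows from Theorem 3, because $a'\to a$ and $\chi$ is continuous. ∎

### C.3 Proof of Theorem 4

We use concentration of Haar measure [20, Theorem 5.17]. If $D\ge4$ and $F:U(D)\to\mathbb R$ is $\ell$-Lipschitz in the Hilbert–Schmidt norm, then

$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cDt^2/\ell^2}. \tag{8}$$

**Lemma C.3.** *Let $n=1$ and let the encodings be arbitrary. Fix contexts $x^1,\dots,x^N$, with Gram matrices $\mathbf K$ and $\hat{\mathbf K}$, and put $\gamma=\log\det(\mathbf I+\mathbf K)$. If $D\ge C(L\gamma)^3$, then with probability at least $1-1/N$,*

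$$\mathbf K\preceq2(L+1)(\hat{\mathbf K}+\mathbf I).$$

*Proof.* Let $\hat{\mathbf K}'$ be $L+1$ times the contribution of $J_{L+1}$ to $\hat{\mathbf K}$. Then $\mathbb E\hat{\mathbf K}'=\mathbf K$ and $\hat{\mathbf K}'\preceq(L+1)\hat{\mathbf K}$.

Fix $v\in\mathbb R^N$ and put $M_l=\mathbb E[v^\top\hat{\mathbf K}'v\mid W_1,\dots,W_l]$. We claim that $M_l$ is $200M_{l-1}$-Lipschitz in $W_l$.

For $l\le L$, identity (2) gives

$$M_l=\frac1{1-\alpha}\sum_{i,j}v_iv_j\langle A_l(x^i),A_l(x^j)\rangle\prod_{k>l}\kappa_k(x^i,x^j).$$

The product kernel is positive semidefinite. So $M_l$ is a finite sum of terms $\|\sum_iv_i'A_l(x^i)\|^2$ with deterministic vectors $v'$.

On traceless matrices, conjugation by a gate on the first qubit is a linear combination of ten fixed contractions $\mathcal E_0,\dots,\mathcal E_9$. One is the projection onto matrices of the form $I\otimes B$. The other nine are indexed by non-identity Paulis $Q,Q'$ on the first qubit. They send $Q\otimes B$ to $Q'\otimes B$ and annihilate the other three Pauli components.

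These ten maps are orthogonal for the trace inner product. Each has rank at least $D^2/4-1\ge(D^2-1)/5$.

Each term of $M_l$ therefore has the form $\|\sum_k\mathcal E_k(W_lB_kW_l^\dagger)\|^2$, with traceless $B_k$ determined by the earlier gates. By (2), its mean over $W_l$ is at least $\frac15\sum_k\|B_k\|^2$. Its Lipschitz constant is at most

$$4\Bigl(\sum_k\|B_k\|\Bigr)^2\le40\sum_k\|B_k\|^2 .$$

Summing over the terms proves the claim for $l\le L$. For $l=L+1$, the function $\|[WBW^\dagger,O]\|^2$ has mean at least $2\|B\|^2$ and Lipschitz constant at most $16\|B\|^2$, so the claim holds there too.

Take $\eta=1/(4(L+1)\gamma)$. By (8), $|M_l-M_{l-1}|\le\eta M_{l-1}$ for all $l$, except with probability $2(L+1)e^{-cD\eta^2}$. On this event,

$$|v^\top(\hat{\mathbf K}'-\mathbf K)v|\le\frac{v^\top\mathbf Kv}{2\gamma}. \tag{9}$$

Let $(\lambda_i,e_i)$ be the eigenpairs of $\mathbf K$. The null space of $\mathbf K$ is almost surely annihilated by $\hat{\mathbf K}'$. For the positive eigenvalues, apply (9) to the vectors $e_i$ and $e_i/\sqrt{\lambda_i}\pm e_j/\sqrt{\lambda_j}$. There are at most $N^2$ of these. Since $\gamma\ge\log(1+\mathrm{Tr}\,\mathbf K)=\log(1+N)$, the total failure probability is at most $1/N$.

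Polarization gives $|e_i^\top(\hat{\mathbf K}'-\mathbf K)e_j|\le\sqrt{\lambda_i\lambda_j}/(2\gamma)$. By Cauchy–Schwarz, every $v$ then satisfies

$$|v^\top(\hat{\mathbf K}'-\mathbf K)v|\le\frac1{2\gamma}\Bigl(\sum_i\frac{\lambda_i}{1+\lambda_i}\Bigr)v^\top(\mathbf K+\mathbf I)v\le\tfrac12v^\top(\mathbf K+\mathbf I)v .$$

Hence $\mathbf K\preceq2\hat{\mathbf K}'+\mathbf I$, which proves the lemma. ∎

*Proof of Theorem 4.* Apply Lemma C.3 to the $TK$ contexts. The reward vector is $\mathbf h=\mathbf K^{1/2}y$ with $\|y\|\le1$. Therefore

$$\min_w\Bigl(\|w\|^2+\sum_{t,i}e(x_{t,i})^2\Bigr)=\mathbf h^\top(\hat{\mathbf K}+\mathbf I)^{-1}\mathbf h\le2(L+1),$$

and Lemma C.1 applies. We have $\log\det\mathbf Z_T\le\log\det(\mathbf I+\hat{\mathbf K})$, whose mean is at most $\gamma$ by concavity. Also $\log T\le\gamma$. Taking expectations gives the bound, with the two failure events contributing at most $2$. ∎

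*The upper bound in Corollary 5.* Apply Lemma C.3 to $d$ equally spaced points, each repeated $\lceil T/d\rceil$ times, so that $N\ge T$. Evaluation on this list is $\sqrt N$ times an isometry on trigonometric polynomials of degree at most $L$. The lemma thus gives the operator inequality $\mathbf K\preceq2(L+1)(\hat{\mathbf K}+\mathbf I/T)$. Here $\gamma\le d\log(1+N)\le L^2$, so $D\ge CL^9$ suffices. Lemma C.2 completes the argument. ∎

## Appendix D: Proof of Theorem 3

Write $\chi=\chi(a',\alpha)$, and note that $\chi\le1/2$. Let $\omega$ be the least positive integer with

$$u_\omega\ge(1-\chi)\log T+C_1\log L .$$

Then $u_\omega$ exceeds the right side by at most $1$. Put

$$M=2\omega\le CL^{2/3},\qquad x^j=j\pi/\omega\quad(j\in\mathbb Z_M),\qquad\varepsilon=\tfrac16\sqrt{\mu_\omega},\qquad H=\sum_{|k|\ge\omega}\|\phi_k\|^2 .$$

By (4),

$$\varepsilon\ge L^{-C_1/2-1}\,T^{-(1-\chi)/2}. \tag{10}$$

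**Lemma D.1.** *If $C_1$ is large enough, then with probability $1-O(L^{-1/4})$ both of the following hold:*

1. *$H\le L^{-11}/T$.*
2. *$\|\phi(x^j)-\phi(x^{j+1})\|\ge2/L$ for some $j$.*

*Proof.* For the first claim, take $\bar a$ and $s=s_*$ as in (7), with $a'$ in place of $a$. Subadditivity of $t\mapsto t^s$, Lemma A.1 and (7) give

$$\mathbb E(TH)^s\le L^CT^sn^{1-s}e^{-su_\omega/r(s)}\le L^{C-C_1s}(nT^{-\bar a})^{1-s}=L^{C-C_1}.$$

The last equality holds because either $\bar a=a'$ or $s=1$. Markov's inequality proves the claim.

For the second claim, let $\bar\phi$ be the average of $\phi$ over the grid. By (3) and (4),

$$\mathbb E\|\bar\phi\|^2=\sum_{k\in M\mathbb Z}\mu_k\le CL^{-1/2}.$$

So $\|\bar\phi\|^2\le L^{-1/4}$ with the stated probability.

For fixed $x$, the variable $(1+f(x))/2$ has law $\mathrm{Beta}(D/2,D/2)$. Hence $|f(x)|$ has a nonincreasing density on $[0,1]$, and (1) gives $\mathbb P(\|g(x)\|^2\le\eta)\le\eta$. Take $\eta=4L^{-1/4}$. With probability at least $1-2\eta$, at least half of the $nM$ values $\|g^{(b)}(x^j)\|^2$ exceed $\eta$.

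On both events, $M^{-1}\sum_j\|\phi(x^j)-\bar\phi\|^2\ge L^{-1/4}$. Some pair of consecutive features is then at distance at least $L^{-1/8}/M\ge2/L$. ∎

**Lemma D.2.** *Let $\phi$ be any real vector-valued trigonometric polynomial of degree at most $L$, with $\|\phi\|^2\le2$. Let $\max\{e^{-L},S^{-2}\}\le\lambda\le T$. Suppose that $H\le\lambda L^{-11}/T$ and that $\|\phi(x^j)-\phi(x^{j+1})\|\ge1/L$ for some $j$. Then some noiseless instance has $R_T\ge\varepsilon TL^{-13}$.*

*Proof.* Put $\beta=\sqrt\lambda S\ge1$. The features span at most $d$ dimensions, so $\beta\le\beta_t\le L^2\beta$ for all $t$. A round in which all arms are equal *forces* a context. When two contexts are offered, any further arms duplicate them.

Suppose the contexts in use have feature matrix $\Phi$, Gram matrix $\mathbf G=\Phi^\top\Phi$, reward vector $\mathbf h$, and diagonal matrix of play counts $\mathbf N$. Put

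$$\Sigma=\Phi^\top(\lambda\mathbf I+\Phi\mathbf N\Phi^\top)^{-1}\Phi .$$

Context $i$ then has score $(\Sigma\mathbf N\mathbf h)_i+\beta_t\sqrt{\Sigma_{ii}}$. Moreover, $\mathbf N^{1/2}\Sigma\mathbf N^{1/2}\preceq\mathbf I$.

**Case 1: $\beta\le\varepsilon\sqrt TL^{-7}$.** We use the $M$ grid points. Let $e\in\mathbb R^M$ equal $1$ at $j$, $-1$ at $j+1$, and $0$ elsewhere. Let $z_i=(-1)^{i-j}$. For a sign $\eta$ to be chosen, set

$$\mathbf h=\varepsilon\bigl(3\cdot\mathbf 1+\eta(e-2z)\bigr)\in[0,6\varepsilon]^M .$$

Trigonometric interpolation extends $\mathbf h$ to a real polynomial of degree at most $\omega$ and $L^2$ norm at most $6\varepsilon$. Its RKHS norm is at most $6\varepsilon/\sqrt{\mu_\omega}=1$. Note that $h(x^j)-h(x^{j+1})=-2\eta\varepsilon$.

First force each grid point $N=\lfloor T/(2M)\rfloor\ge T/L$ times. Then offer $\{x^j,x^{j+1}\}$ for $\lfloor N/L^5\rfloor$ test rounds. Force any grid point in the remaining rounds.

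Put $\Pi=\mathbf G(\mathbf G+\frac\lambda N\mathbf I)^{-1}$. During the test rounds, $\mathbf N=N\mathbf I+\mathbf E$ with $0\preceq\mathbf E\preceq NL^{-5}\mathbf I$, and $\Sigma\preceq\mathbf I/N$. The resolvent identity gives $\Sigma\mathbf N=\Pi+\Sigma\mathbf E(\mathbf I-\Pi)$. So $\|\Sigma\mathbf N-\Pi\|_{\rm op}\le L^{-5}$. Each bonus is at most $L^2\beta/\sqrt N\le\varepsilon L^{-4}$.

Since $\|\mathbf G\|_{\rm op}\le2M\le L$ and $\lambda/N\le L$,

$$e^\top\Pi e\ge\frac{e^\top\mathbf Ge}{2L}\ge\frac1{2L^3}.$$

The alternating vector $z$ detects only odd multiples of $\omega$. Thus $\|\Phi z\|=M\|\sum_{k\text{ odd}}\phi_{k\omega}\|\le\sqrt{L^3H}$. Using $\Pi\preceq\mathbf I$ and $\Pi\preceq(N/\lambda)\mathbf G$, we get

$$|e^\top\Pi z|\le\sqrt{2N/\lambda}\,\|\Phi z\|\le L^{-4}.$$

In every test round, the score of $x^j$ minus that of $x^{j+1}$ is therefore

$$\varepsilon\bigl(3e^\top\Pi\mathbf 1+\eta\,e^\top\Pi e+O(L^{-4})\bigr).$$

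The matrix $\Pi$ does not depend on $\eta$. Choose $\eta$ so that $\eta\,e^\top\Pi\mathbf 1\ge0$. The score difference then has sign $\eta$, while the reward difference has sign $-\eta$. Every test round loses $2\varepsilon$, so $R_T\ge\varepsilon TL^{-6}$.

**Case 2: $\beta>\varepsilon\sqrt TL^{-7}$.** One of $\phi(x^j)$ and $\phi(x^{j+1})$ has norm at least $1/(2L)$. Walk from that grid point towards the other in steps of $\pi/(\omega L^3)$. By Bernstein's inequality, $\phi$ is $\sqrt2L$-Lipschitz. So we reach a point whose feature is at distance between $1/(4L)$ and $1/(2L)$ from the starting feature.

This produces contexts $x,x'$, at distance at least $cL^{-2}$, with $\|\phi(x)\pm\phi(x')\|\ge1/(4L)$. Label them $1$ and $2$ so that their Gram matrix has $G_{11}\le G_{22}$. The identity

$$(G_{22}-G_{11})^2+4\det\mathbf G=\|\phi(x)+\phi(x')\|^2\,\|\phi(x)-\phi(x')\|^2$$

gives $G_{22}-G_{11}+\det\mathbf G\ge cL^{-4}$.

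Set $h(x)=\varepsilon':=\varepsilon L^{-12}$ and $h(x')=0$. These values are taken by the function $\varepsilon'(1-\cos(\cdot-x'))/(1-\cos(x-x'))$. Its RKHS norm is at most $C\varepsilon'L^{9/2}\le1$.

Force $x$ for $\lceil3T/4\rceil$ rounds, and offer $\{x,x'\}$ afterwards. In those later rounds the counts satisfy $N_1\ge3T/4$ and $N_2\le T/4$. Inverting a $2\times2$ matrix shows that $(\Sigma_{11},\Sigma_{22})$ is a positive multiple of

$$\bigl(G_{11}+N_2\det\mathbf G/\lambda,\ \ G_{22}+N_1\det\mathbf G/\lambda\bigr).$$

Put $y=G_{22}-G_{11}+T\det\mathbf G/(2\lambda)$. Since $\lambda\le T$, we have $y\ge cL^{-4}$. The second entry above exceeds the first by at least $y$, and the first is at most $2+y$. Hence $\Sigma_{22}>0$ and $\Sigma_{22}\ge(1+cL^{-4})\Sigma_{11}$.

The predicted rewards satisfy

$$|\Sigma_{i1}N_1\varepsilon'|\le\varepsilon'\sqrt T\sqrt{\Sigma_{ii}}\le L^{-5}\beta_t\sqrt{\Sigma_{ii}}.$$

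They are too small to offset the difference between the bonuses. The algorithm therefore selects $x'$ in each of the last $\lfloor T/4\rfloor$ rounds, and $R_T\ge\varepsilon TL^{-13}$. ∎

*Proof of Theorem 3.* On the event of Lemma D.1, Lemma D.2 applies to every admissible $(\lambda,S)$. With (10) and $C_1\ge28$, this gives $\mathcal R_T\ge L^{-C_1}T^{(1+\chi)/2}$. The instances used are indexed by a grid point and a sign, or by two points of the finer grid, so there are $L^{O(1)}$ of them. ∎

*The perturbed features of Section 3.3.* On the same event, delete all frequencies $|k|\ge\omega$ from $\phi$. This changes each feature by at most $\sqrt{dH}\le T^{-1/2}$ and makes $H=0$. Lemma D.2 then applies to the new feature map for every $\max\{e^{-L},S^{-2}\}\le\lambda\le T$. ∎
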